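# Combining Bandit Strategies from Two Runs of Each and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

Suppose that one of $M$ given bandit strategies has expected regret at most $Ln^\alpha$ after $n$ plays, and that nothing else is known about them. This paper determines, up to constant factors, the least regret with which they can be combined when $m$ independent runs of each are allowed. For $\alpha=1/2$, the regret after $T$ plays is of order $(ML^2)^{1/3}T^{2/3}$ with one run and $L\sqrt{MT}$ with two, and further runs do not help. The optimal algorithm observes only rewards, needs no horizon, and loses no logarithmic factor. Limiting the runs is also costly on fixed bandits with standard strategies. If the arms are divided among strategies that attain the Lai–Robbins bound, the best possible regret exponent is $1/(m+1)$.

## 1. Introduction

The subject of this paper is the stochastic multiarmed bandit problem in which the player holds several learning strategies and must decide at each time which one to follow. This happens when a parameter has to be tuned, when a model has to be selected, or when the arms are divided among separate agents. A strategy learns only while it is followed. One that looks poor may therefore be truly poor, or it may be the best strategy in an unlucky spell.

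Let $A=\{1,\dots,K\}$ be the set of arms. Each play of arm $a$ returns an independent reward in $[0,1]$ from a fixed unknown distribution with mean $\mu_a$, and $\mu^*=\max_a\mu_a$. A strategy $\pi$ maps its past plays and rewards to a distribution over $A$. Its *instantaneous regret* $r^\pi_t$ is $\mu^*$ minus its expected reward at time $t$, and its *regret* is $R^\pi(n)=\sum_{t\le n}r_t^\pi$. It is *asymptotically optimal* if $r_t^\pi\to0$ [1, 2].

Let $\Phi$ be a set of $M\ge2$ strategies. A *run* is an execution of a strategy from the empty history, with its own randomization. It advances only when selected and sees only its own plays. An *$m$-run combiner* has $m$ runs of each strategy, where a restart counts as a new run. At each time it selects a run and plays the arm chosen by that run. We assume that, for some $L\ge1$ and $\alpha\in[0,1)$, an unknown member $\phi^*$ of $\Phi$ satisfies

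$$R^{\phi^*}(n)\le Ln^\alpha\qquad\text{for all } n\ge1. \tag{1}$$

This is the usual form of a bandit guarantee. The other strategies are arbitrary.

Chang and Choe [1] introduced a one-run combiner, $\epsilon_t$-comb, and gave conditions under which its selection converges to the best strategy. They proposed using it to decompose a bandit problem and left its convergence rate open. The question behind their work is how much of a guarantee such as (1) any combiner can preserve.

This paper answers that question. With $1/0=\infty$, put

$$\kappa=\min\{m,1/\alpha\},\qquad \gamma=\frac1{1+\kappa(1-\alpha)} .$$

We show that, for $T\ge ML^{1/(1-\alpha)}$, the minimax regret of $m$-run combiners under (1) is of order

$$L^{\kappa\gamma}M^{1-\gamma}T^{\gamma}+\sqrt{MT}. \tag{2}$$

For every $\alpha\ge1/2$, one run thus degrades the exponent from $\alpha$ to $1/(2-\alpha)$. Two runs give $LM^{1-\alpha}T^\alpha$, which no number of runs can improve. We then fix the bandit and study the decomposition proposed in [1]. There we bound the convergence rate of $\epsilon_t$-comb and show that, with a suitable schedule, its exponent is optimal among all combiners.

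## 2. Related Work

Exp4 [3] competes with the advice that experts actually give. For learning experts, this differs from competing with what they would achieve on their own. Maillard and Munos [4] combined learning experts with regret of order $T^{2/3}$, up to logarithms. The Corral algorithm of Agarwal et al. [5] can preserve a $\sqrt T$ rate, provided that the strategies are stable under importance-weighted feedback.

In stochastic settings, Pacchiano et al. [6] and Cutkosky et al. [7, 8] replace stability by regret bounds that hold with high probability. The lower bounds of [6] show that a $\sqrt T$ term is essentially unavoidable and that ignorance of the best strategy's bound has a price. Dann et al. [9] need no given bound, but their guarantee involves the square of the realized regret, which (1) does not adequately control. Theorem 3 below shows that every one-run method needs some assumption beyond (1) to preserve the rate.

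The closest work is that of Arora et al. [10], who also assume only expected regret bounds. For a known horizon, their algorithm UCB-C takes medians over about $2\ln T$ runs of each strategy. It loses a factor $\ln T$ in the worst case and has regret $O(\ln^2T)$ on a fixed bandit. They show that UCB-C fails with a single run, and they ask whether $\ln^2T$ can be improved. We show that two runs suffice in the worst case, with no logarithmic loss. On fixed bandits, we show that $\ln^2T$ can be reduced to $\ln T$, and that any combiner with polylogarithmic regret needs $\Omega(\ln T/\ln\ln T)$ runs.

The underlying obstacle is that efficient anytime strategies have heavy regret tails, as shown by Salomon and Audibert [11] and by Fan and Glynn [12]. Shah et al. [13] met the same obstacle in tree search. Our fixed-bandit lower bound uses the change of measure of Lai and Robbins [14].

Several ingredients of our algorithm have precedents. A bonus inversely proportional to the number of plays was used by Simchi-Levi et al. [15]. Taking the running minimum of an index follows Weber [16]. Doubling a parameter that the data contradict is familiar from regret balancing [9].

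## 3. Algorithm and Regret

Number the runs $1,\dots,Q$, where $Q=mM$. Call the $m$ runs of $\phi^*$ *good* and all other runs *bad*. The reward sequences of the runs can be drawn in advance and are mutually independent. Let $S_i(n)$ be the sum of the first $n$ rewards of run $i$, and let $N_i(t)$ be the number of its selections up to time $t$.

For a *bonus* $b\ge1$, define

$$U_i^b(N)=\min\Big\{1,\ \min_{1\le n\le N}\frac{S_i(n)+b}{n}\Big\},\qquad u_t^b=\max_iU_i^b(N_i(t-1)),$$

with $U_i^b(0)=1$. For $x\le1$, let

$$n_i^b(x)=\min\{n\ge1: S_i(n)+b<nx\},$$

where $\min\emptyset=\infty$. Then $U_i^b(N)<x$ if and only if $n_i^b(x)\le N$. In particular, if $x>u_t^b$, all the numbers $n_i^b(x)$ have been observed before time $t$.

We say that $b$ is *rejected at time $t$* if

$$(x-u_t^b)\sum_{i=1}^Qn_i^b(x)>4Qb\qquad\text{for some }x\in(u_t^b,1]. \tag{3}$$

Informally, the runs sustained the level $x$ for a long time and all of them have since fallen well below it. This indicates that the good runs need a larger bonus to recover.

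*The $\tau=\beta_t$-comb$(\Phi,m)$ Algorithm*

(1) *Initialization*: choose a nondecreasing schedule $\beta_t\ge1$. Create $m$ runs of each strategy. Set $t=1$ and $b=1$.

(2) *Loop*:

- (2.1) while $b<\beta_t$ or $b$ is rejected at time $t$, double $b$;
- (2.2) select a run maximizing $U_i^b(N_i(t-1))$, play its arm, and give it the reward;
- (2.3) set $b_t=b$ and $t\leftarrow t+1$.

Step (2.1) terminates because $u_t^b=1$ for $b\ge t$. The sum in (3) is a step function of $x$, so only finitely many values need to be checked.

For the analysis, write

$$D_i(n):=n\mu^*-S_i(n)=G_i(n)-W_i(n).$$

Here $G_i(n)$ sums, over the first $n$ plays of run $i$, the difference between $\mu^*$ and the conditional mean reward given the past of that run. Thus $G_i$ is nonnegative and nondecreasing, and $E\,G_i(n)$ is the regret of the corresponding strategy. The process $W_i$ is a martingale whose increments lie, conditionally, in intervals of length one. For $r,g>0$, put

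$$\Gamma_i(r)=\sup_{n\ge0}\frac{G_i(n)}{1+n/r},\qquad V_i^\pm(g)=\sup_{n\ge0}\{\pm W_i(n)-gn\}.$$

Throughout, $C$ denotes a constant that depends only on $m$ and $\alpha$ and may change from line to line.

**Lemma 1.** *Every run satisfies $\Pr\{V_i^\pm(g)\ge z\}\le e^{-8gz}$ for $z\ge0$, and hence $E\,V_i^\pm(g)\le1/(8g)$. Every good run satisfies $E\,\Gamma_i(r)\le C_\alpha Lr^\alpha$, where $C_\alpha=2/(1-2^{\alpha-1})$.*

*Proof.* By Hoeffding's lemma, $\exp\{8g(\pm W_i(n)-gn)\}$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives the first claim.

For the second, split the values of $n$ at $r,2r,4r,\dots$. Since $G_i$ is nondecreasing, $\Gamma_i(r)\le\sum_{j\ge0}2^{1-j}G_i(\lfloor2^jr\rfloor)$. Take expectations and use (1). $\square$

The algorithm does not use $L$ or $\alpha$, so the following bound holds simultaneously for every pair satisfying (1).

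**Theorem 2.** *Let $\tau=\beta_t$-comb$(\Phi,m)$. Under (1), for all $T\ge1$,*

$$R^\tau(T)\le C\left(M\beta_T+\sum_{t=1}^T\left[\Big(\frac{L}{\beta_t^{1-\alpha}}\Big)^{\kappa}+\frac1{\beta_t}\right]\right). \tag{4}$$

*Proof.* In this proof, $b$ ranges over $1,2,4,\dots$.

*Step 1: how far the good runs can fall.* Define

$$\xi_b=\mu^*-\max_{i\text{ good}}\ \inf_NU_i^b(N).$$

This variable depends only on the reward sequences of the good runs, and $\mu^*-u_t^b\le\xi_b$ for all $t$.

Let $0<g\le1$. If $\xi_b\ge g$, then every good run has some $n$ with $D_i(n)>b+gn/2$. Every good run therefore satisfies $\Gamma_i(2b/g)>b/2$ or $V_i^-(g/4)>b/2$. Lemma 1, Markov's inequality, and independence give

$$\Pr\{\xi_b\ge g\}\le\min\{1,\ 4C_\alpha Lb^{\alpha-1}g^{-\alpha}+e^{-bg}\}^m\le C\big[(Lb^{\alpha-1})^\kappa g^{-\alpha\kappa}+e^{-bg}\big],$$

where the second inequality uses $\kappa\le m$. Since $\alpha\kappa\le1$,

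$$J_b:=\sup_{0<g\le1}g\Pr\{\xi_b\ge g\}\le C\big[(Lb^{\alpha-1})^\kappa+1/b\big]. \tag{5}$$

Integrating the tail bound would cost a logarithm when $m\alpha=1$. The next step shows that the test (3) allows us to use the supremum (5) in place of that integral.

*Step 2: the loss of the bad runs.* For $g>0$, set

$$h_b(g)=\sum_{i\text{ bad}}n_i^b(\mu^*-g),\qquad g_b=\inf\{g>0: g\,h_b(g)\ge Qb\}.$$

The function $h_b$ is nondecreasing and is infinite for $g\ge\mu^*$, so $0\le g_b\le1$. The variable $g_b$ depends only on the reward sequences of the bad runs. It is therefore independent of $\xi_b$.

Let *stage $b$* be the set of times $t\le T$ with $b_t=b$. For a nonempty stage, let $e_b$ be the largest value of $\mu^*-u_t^b$ in it. We claim that

$$e_b\le\min\{\xi_b,\,5g_b\}. \tag{6}$$

The first bound was noted in Step 1. If the second fails, then $\mu^*-u_t^b>5g$ for some $t$ in the stage and some $g>g_b$. For $x=\mu^*-g$, the left side of (3) then exceeds $4g\,h_b(g)\ge4Qb$. Thus $b$ is rejected at time $t$, contradicting $b_t=b$.

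Assign each bad run selected by time $T$ to the stage of its last selection. Suppose that this selection occurs at time $t$ in stage $b$, and put $N=N_i(T)-1$. Then $U_i^b(N)=u_t^b\ge\mu^*-e_b$, so

$$D_i(N_i(T))\le D_i(N)+1\le 2b+(N_i(T)-1)\,e_b. \tag{7}$$

We sum the last term of (7) over the runs assigned to stage $b$. There are three cases.

- If $e_b\le0$, the sum is nonpositive.
- If $0<e_b<g_b$, each assigned run has $N_i(T)-1<n_i^b(\mu^*-e_b)$. The sum is at most $e_bh_b(e_b)<Qb$.
- Otherwise, (6) gives $\xi_b\ge g_b$ and $e_b\le5g_b$. The stage ends by time $T_b:=|\{t\le T:\beta_t\le b\}|$, so the assigned runs have at most $T_b$ plays in total. The sum is at most $5T_bg_b$.

Adding over the stages, and using $\sum_{b\le b_T}b\le2b_T$, gives

$$\sum_{i\text{ bad}}D_i(N_i(T))\le6Qb_T+5\sum_bT_b\,g_b\mathbf 1\{\xi_b\ge g_b\}.$$

By independence, $E[g_b\mathbf 1\{\xi_b\ge g_b\}]\le J_b$.

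For a good run, $W_i(N_i(t))$ is a martingale in $t$, so $E\,D_i(N_i(T))=E\,G_i(N_i(T))\le E\,G_i(T)\le LT^\alpha$. Since $R^\tau(T)=\sum_iE\,D_i(N_i(T))$, we obtain

$$R^\tau(T)\le mLT^\alpha+6Q\,E\,b_T+5\sum_bT_bJ_b. \tag{8}$$

*Step 3: the size of the bonus.* Put $r=T/Q$, fix a good run $j$, and define

$$\bar V=\sqrt r+\frac1Q\sum_{i=1}^QV_i^+(r^{-1/2}),\qquad \Lambda=\sqrt r+V_j^-(r^{-1/2})+\Gamma_j(r).$$

These definitions imply that

$$\sum_iW_i(n_i)\le Q\bar V\ \text{ whenever }\sum_in_i\le T,\qquad D_j(k)\le\Lambda\,(1+k/r)\ \text{ for all }k. \tag{9}$$

Suppose that some $b\ge\bar V$ is rejected at a time $t\le T$, with $x$ as in (3). Write $n_i=n_i^b(x)$ and $n=\sum_in_i\le T$. By the minimality of $n_i$,

$$S_i(n_i)\ge S_i(n_i-1)\ge(n_i-1)x-b\ge n_ix-2b.$$

Also $S_i(n_i)\le n_i\mu^*+W_i(n_i)$. Summing over $i$ and using (9) gives $n(x-\mu^*)\le3Qb$. Subtracting this from (3), we find that

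$$\mu^*-u_t^b>Qb/n\ge b/r.$$

The index of run $j$ is at most $u_t^b<1$. Hence some $k$ satisfies $D_j(k)>b(1+k/r)$, and (9) gives $b<\Lambda$.

Every bonus doubled by time $T$ is thus less than $\max\{\beta_T,\bar V,\Lambda\}$, so $b_T\le2(\beta_T+\bar V+\Lambda)$. Lemma 1 yields

$$Q\,E\,b_T\le C\big(M\beta_T+LM^{1-\alpha}T^\alpha+\sqrt{MT}\big). \tag{10}$$

*Step 4: summation.* We have $\sum_bT_bJ_b=\sum_{t\le T}\sum_{b\ge\beta_t}J_b$. By (5), the inner sum is bounded by geometric series, and so by $C$ times the bracket in (4).

It remains to absorb the first term of (8) and the last two terms of (10). Put $w=L\beta_T^{\alpha-1}$. The sum in (4) is at least $Tw^\kappa+T/\beta_T$. If $w>1$, then (4) follows from $R^\tau(T)\le T$. If $w\le1$, then $w\le w^{\alpha\kappa}$, so

$$LT^\alpha\le LM^{1-\alpha}T^\alpha\le(M\beta_T)^{1-\alpha}(Tw^\kappa)^\alpha\le M\beta_T+Tw^\kappa.$$

Finally, $\sqrt{MT}\le M\beta_T+T/\beta_T$. $\square$

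The next theorem shows that the trade-off between the first two terms of (4) is unavoidable. The combiner may know $T$, $L$, and $\alpha$ and may observe the arms, but it learns about the strategies only by running them.

**Theorem 3.** *Let $b\ge1$ and $w=Lb^{\alpha-1}\le1$. For every $m$-run combiner and every $T$, at least one of the following holds.*

*(a) Its regret exceeds $Mb/4$ on a problem where each strategy plays one fixed arm and one of these arms is optimal.*

*(b) Its regret is at least $(T/4)(w/2)^\kappa$ on a problem satisfying (1).*

*For $\alpha>0$, this also holds with unlimited runs and $\kappa=1/\alpha$.*

*Proof.* Fix $\delta\in(0,1/2]$. Give each strategy $\phi_j$ two arms $a_j,a_j'$ with deterministic rewards. In the first problem, $\phi_j$ always plays $a_j$, arm $a_1$ pays $1/2$, and all other arms pay $1/2-\delta$.

Suppose that (a) fails. Since $M-1\ge M/2$, some $\phi_j$ with $j\ne1$ is selected at most $b/(2\delta)$ times in expectation. With probability at least $1/2$, it is selected at most $n=\lfloor b/\delta\rfloor$ times.

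In the second problem, arm $a_j'$ pays $1/2+\delta$, and $\phi_j$ is changed as follows. With probability $p=\min\{1,w\delta^{-\alpha}/2\}$ a run is *slow*: it plays $a_j$ for $n$ steps and $a_j'$ thereafter. Otherwise it always plays $a_j'$. Its regret after $k$ plays is

$$2\delta p\min\{k,n\}\le2\delta p\,n^{1-\alpha}k^\alpha\le Lk^\alpha,$$

so (1) holds.

With probability $p^m$, all runs of $\phi_j$ are slow. The two problems then give identical observations until $\phi_j$ is selected more than $n$ times. Hence, with probability at least $p^m/2$, arm $a_j'$ is never played by time $T$. The regret is at least $\delta Tp^m/2$.

If $m\alpha<1$, take $\delta=1/2$, which gives $p\ge w/2$. Otherwise take $\delta=(w/2)^{1/\alpha}$, which gives $p=1$. Either choice proves (b), and the second does not depend on the number of runs. $\square$

**Corollary 4.** *For $T\ge ML^{1/(1-\alpha)}$, the minimax regret of $m$-run combiners under (1) equals (2), up to factors depending only on $m$ and $\alpha$. It is attained for all these $T$ at once by*

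$$\beta_t=\max\{1,\ \sqrt{t/M},\ L^{\kappa\gamma}(t/M)^\gamma\}.$$

*Proof.* Since $\kappa\gamma(1-\alpha)=1-\gamma$, this schedule satisfies $(L\beta_t^{\alpha-1})^\kappa\le L^{\kappa\gamma}(t/M)^{\gamma-1}$. Summing in (4) gives the upper bound.

For the lower bound, apply Theorem 3 with $b=L^{\kappa\gamma}(T/M)^\gamma$. Then $b\ge1$, $w\le1$, and $Tw^\kappa=Mb$ is the first term of (2).

For the second term, let the $M$ strategies play distinct fixed arms. For $T\ge M$, every algorithm has regret at least an absolute constant times $\sqrt{MT}$ on some $M$-armed Bernoulli bandit [3, proof of Theorem 5.1]. $\square$

When $\alpha=1/2$ and $L$ is unknown, one can take $m=2$ and $\beta_t=\max\{1,\sqrt{t/M}\}$. Theorem 2 then gives $O(L^2\sqrt{MT})$ for every $L$ and all $T\ge M$.

Doubling the number of runs converts these bounds into bounds on instantaneous regret, the criterion of [1].

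**Corollary 5.** *Take two independent executions of $\tau$, each with its own clock. Draw $p$ uniformly from $[0,1]$ once. At each time, advance the first execution with probability $p$ and the second otherwise. The resulting combiner has instantaneous regret at most $2R^\tau(t)/(t+1)$ at every time $t$.*

*Proof.* Time $t$ is the $k$th step of a given execution with probability

$$\binom{t-1}{k-1}\int_0^1p^k(1-p)^{t-k}\,dp=\frac{k}{t(t+1)}.$$

The interleaving is independent of both executions. The instantaneous regret is therefore $\sum_{k\le t}2k\,r_k^\tau/(t(t+1))$, and each $r_k^\tau$ is nonnegative. $\square$

For $\alpha\ge1/2$, four runs of each strategy thus give asymptotic optimality at the rate $L(M/t)^{1-\alpha}$. No strategy needs to have a limiting distribution over the arms.

## 4. Decomposed Bandit Problems

Following [1], partition $A$ into groups $A_1,\dots,A_M$ and let $\phi_j$ play only in $A_j$. Suppose first that the groups have equal size and that each uses an anytime minimax strategy such as that of [17]. Then (1) holds with $\alpha=1/2$ and $L=O(\sqrt{K/M})$. Two runs give regret $O(\sqrt{KT})$, which is the minimax order of the undivided problem.

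We now fix the bandit and let $T$ grow. The bandit has *gap* $\Delta\in(0,1]$ if all arms outside the group of $\phi^*$ have mean at most $\mu^*-\Delta$. Let $F(T)$ be the expected number of selections of bad runs up to time $T$. The regret of any $m$-run combiner lies between $\Delta F(T)$ and $F(T)+mR^{\phi^*}(T)$.

Apply $\epsilon_t$-comb to the $Q$ runs. That is, at time $t$ select a uniformly random run with probability $\epsilon_t>0$, and otherwise a run with the highest sample average. For $m=1$, the next theorem gives the rate asked for in [1] in the decomposed setting.

**Theorem 6.** *Assume (1) and gap $\Delta$, and let $f_t=Q^{-1}\sum_{s<t}\epsilon_s$. For $t\ge2$, the probability that $\epsilon_t$-comb selects a bad run at time $t$ is at most*

$$\epsilon_t+\Big(\frac{16C_\alpha L}{\Delta f_t^{1-\alpha}}\Big)^m+2Qe^{-\Delta^2f_t/16}. \tag{11}$$

*In particular, if $\gamma_0=1/(1+m(1-\alpha))$ and $\epsilon_t=t^{\gamma_0-1}$, this probability is $O(t^{\gamma_0-1})$ and $F(T)=O(T^{\gamma_0})$.*

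*Proof.* Put $r=f_t/2$. By the Chernoff bound, each run has been selected at least $r$ times before $t$, except with total probability at most $Qe^{-f_t/8}$.

By Lemma 1, except with probability at most $Qe^{-\Delta^2f_t/16}$, every bad run has $V_i^+(\Delta/8)<\Delta r/8$ and every good run has $V_i^-(\Delta/8)<\Delta r/8$. By independence, some good run has $\Gamma_i(r)<\Delta r/8$, except with probability at most the middle term of (11).

Suppose that all these events occur. After any $n\ge r$ plays, that good run has average greater than $\mu^*-\Delta/2$, while every bad run has average less than $\mu^*-3\Delta/4$. The greedy choice is then good, which proves (11). For the stated schedule, $f_t$ is of order $t^{\gamma_0}$ and $m(1-\alpha)\gamma_0=1-\gamma_0$. $\square$

The strategies in Theorem 3 were constructed for the proof. The next lower bound applies to standard strategies, even if the combiner knows them, knows $T$, and observes the arms. Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence.

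**Theorem 7.** *Fix Bernoulli means in $(0,1)$ on $A_1$, with largest mean $y$, and let $a\in A_1$ have mean $x<y$. Let $H(n)$ count the plays of $a$ among the first $n$ plays of $\phi_1$.*

*(a) Suppose that $\Pr\{H(n)\le c\ln n/\mathrm{kl}(x,y)\}\to1$ for some $c>0$, and let $0<\lambda<1/(1+cm)$. There are two Bernoulli bandits with a gap such that, for all large $T$, every $m$-run combiner has $F(T)\ge T^\lambda$ on one of them.*

*(b) Suppose that $E\,H(n)=O(\ln n)$. There are two Bernoulli bandits with a gap such that, for any fixed $q\ge1$, achieving $F(T)\le(\ln T)^q$ on both requires $m=\Omega(\ln T/\ln\ln T)$.*

*Proof.* Choose $\eta>0$ with $y+2\eta<1$. The bandit $\nu$ has the given means on $A_1$, mean $y+\eta$ throughout $A_2$, and mean $y$ elsewhere. The bandit $\nu'$ differs only in that $a$ has mean $y+2\eta$. The runs of $\phi_1$ are bad under $\nu$, and they are the good runs under $\nu'$.

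For run $i$ of $\phi_1$, let $Z_i(n)$ be the maximum, over $0\le s\le n$, of the log-likelihood ratio of $\nu$ to $\nu'$ for its first $s$ plays. Suppose that $n<T$ and $z$ satisfy

$$F_\nu(T)\le n/4,\qquad \Pr\nolimits_\nu\Big\{\sum_{i=1}^mZ_i(n)\le z\Big\}\ge3/4. \tag{12}$$

Let $B$ be the event that $\phi_1$ is selected at most $n$ times by time $T$ and that the log-likelihood ratio of the whole history is at most $z$. This ratio is the sum of the ratios for the runs of $\phi_1$, because only arm $a$ has changed. By (12) and Markov's inequality, $\Pr_\nu(B)\ge1/2$. Hence $\Pr_{\nu'}(B)\ge e^{-z}/2$, and

$$F_{\nu'}(T)\ge\tfrac12(T-n)e^{-z}. \tag{13}$$

For (a), choose $c'>c$ with $\lambda(1+c'm)<1$. Take $\eta$ so small that $c\,\mathrm{kl}(x,y+2\eta)<c'\,\mathrm{kl}(x,y)$. Within a run, successive rewards of $a$ contribute independent, identically distributed log-likelihood ratios with mean $\mathrm{kl}(x,y+2\eta)$. The strong law of large numbers and the hypothesis on $H$ give $\Pr_\nu\{Z_i(n)\le c'\ln n\}\to1$.

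If $F_\nu(T)<T^\lambda$, then (12) holds for large $T$ with $n=\lceil4T^\lambda\rceil$ and $z=mc'\ln n$. The right side of (13) is then of order $T^{1-\lambda c'm}$, which eventually exceeds $T^\lambda$.

For (b), each play of $a$ contributes a bounded amount, so $E_\nu Z_i(n)\le c''\ln n$ for some constant $c''$ and all $n\ge2$. Since $Z_i(n)\ge0$, condition (12) holds with $n=\lceil4(\ln T)^q\rceil$ and $z=4mc''\ln n$. Then (13) and $F_{\nu'}(T)\le(\ln T)^q$ force $z\ge(1-o(1))\ln T$. $\square$

A strategy *attains the Lai–Robbins bound* if, for all Bernoulli means in $(0,1)$, it plays each inferior arm $a$ of its group $(1+o(1))\ln n/\mathrm{kl}(\mu_a,y)$ times in expectation, where $y$ is the best mean in the group. KL-UCB [18] and Thompson sampling [19] have this property.

**Corollary 8.** *Suppose that every $\phi_j$ attains the Lai–Robbins bound and that $|A_1|\ge2$. Consider Bernoulli bandits with means in $(0,1)$ and a gap. The infimum of the exponents $\lambda$ for which some $m$-run combiner has regret $O(T^\lambda)$ on each such bandit is $1/(m+1)$. With $\epsilon_t=t^{-m/(m+1)}$, the algorithm $\epsilon_t$-comb achieves every larger exponent.*

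*Proof.* On each such bandit, (1) holds for every $\alpha>0$ with a suitable $L$. Summing (11) gives $F(T)=O(T^{(1+m\alpha)/(m+1)})$, and $R^{\phi^*}(T)=O(\ln T)$.

Conversely, put $\ell_n=\ln n/\mathrm{kl}(x,y)$. Lai and Robbins [14] show that a strategy with subpolynomial regret on every Bernoulli bandit satisfies $\Pr\{H(n)\ge(1-\varepsilon)\ell_n\}\to1$ for each $\varepsilon>0$. Together with $E\,H(n)/\ell_n\to1$, this gives $H(n)/\ell_n\to1$ in probability. Theorem 7(a) therefore applies with every $c>1$. $\square$

With one run of Thompson sampling in each group, no combiner can therefore achieve an exponent below $1/2$ on all fixed bandits, although each group has logarithmic regret on its own.

Theorem 7 also covers the index strategy that adds $\sqrt{\rho\ln n/s}$ to the average of an arm played $s$ times. This strategy plays every arm infinitely often, so the strong law gives $\limsup H(n)/\ln n\le\rho/(y-x)^2$ almost surely. Taking $x$ and $y$ near $1/2$ permits any $c>2\rho$. For UCB1 [20], where $\rho=2$, the one-run exponent is at least $1/5$. For $\rho=(1-\alpha)/2$ with $0<\alpha<1$, the strategy has regret $O(n^{\alpha+\varepsilon})$ on each bandit for every $\varepsilon>0$ [21]. Hence the exponent $\gamma_0$ in Theorem 6 cannot be lowered, even for known strategies.

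We finish with a simple complement to Theorem 7(b), which removes the extra logarithm in [10]. Let $v_j$ be the best mean in $A_j$, and let $\Delta_j=\mu^*-v_j$.

**Proposition 9.** *Suppose that the bandit has a gap and that each $\phi_j$ has regret at most $Ln^\alpha$ relative to $v_j$, with $L\ge1$ and $\alpha\in[1/2,1)$ known. For each known $T\ge2$, a combiner that may start new runs achieves regret at most*

$$R^{\phi^*}(T)+C\ln T\sum_{j:\Delta_j>0}\big(L/\Delta_j^\alpha\big)^{1/(1-\alpha)},$$

*where $C$ depends only on $\alpha$.*

*Proof.* In phase $k\ge1$, let $\delta_k=2^{-k}$ and $n_k=\lceil(16L/\delta_k)^{1/(1-\alpha)}\rceil$. For each surviving strategy, perform $\lceil8\ln T\rceil$ new runs of length $n_k$ and take the median of their averages. Discard every strategy whose median is more than $2\delta_k$ below the largest. When one strategy remains, follow a new run of it. Stop at time $T$.

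The average of a test run differs from $v_j$ by at most $2Ln_k^{\alpha-1}\le\delta_k/8$ in expected absolute value. By Markov's and Hoeffding's inequalities, each median is within $\delta_k$ of $v_j$ except with probability at most $T^{-2}$. At most $T$ medians are begun, so failures contribute at most one to the regret.

As long as no failure has occurred, $\phi^*$ survives and every strategy entering phase $k$ has $\Delta_j\le8\delta_k$. Each test run in that phase then has expected regret at most $9\delta_kn_k\le C(L/\delta_k^\alpha)^{1/(1-\alpha)}$. Charge the tests of $\phi^*$ to a surviving inferior strategy. For each $j$ with $\Delta_j>0$, sum the resulting geometric series over the phases with $\delta_k\ge\Delta_j/8$. The final run contributes at most $R^{\phi^*}(T)$. $\square$

On a fixed bandit, this procedure uses $O(\ln T)$ runs with probability at least $1-1/T$.

## 5. Concluding Remarks

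We determined the minimax cost of combining strategies when only an expected regret bound is known for the best of them. For regret exponents of at least $1/2$, one run of each strategy loses a power of $T$, while two runs are as good as any number. For a fixed bandit divided among strategies that attain the Lai–Robbins bound, the optimal exponent is $1/(m+1)$, and $\epsilon_t$-comb achieves it.

The proof of Theorem 2 uses only (1), the independence of the runs, rewards in $[0,1]$, and conditional mean rewards at most $\mu^*$. It therefore also applies to contextual bandits with independent, identically distributed contexts, and to episodic reinforcement learning with normalized returns. In those settings $\mu^*$ is the optimal value. The proof does not cover environments in which one run affects the rewards of another.

Two questions remain. We do not know whether the instantaneous rate of Corollary 5 can be reached with fewer than four runs. Also, for logarithmic regret on fixed bandits, our bounds on the number of runs differ by a factor $\ln\ln T$.
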